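# COUNTEREXAMPLES TO UNIQUENESS AND TO THE CONVERGENCE OF TIME-STEPPING FOR FRICTIONLESS ELASTO-PLASTIC CONTACT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quasi-static frictionless contact between a rigid obstacle and a homogeneous, isotropic von Mises solid with linear hardening is studied at small strains in three dimensions. Although every implicit Euler step is a strongly convex problem, the evolution is shown to be ill-posed. The body is assumed to be smooth, to be clamped along whole components of its boundary, and to touch the obstacle at a point near which the gap is smooth. For every such body and all material constants, a volume force of class $C^\infty$ in space and time is constructed under which the body may either stay elastic or yield. For a second smooth force, the implicit Euler scheme with uniform steps has two different limit points. For kinematic hardening it is further proved that solutions exist for all Lipschitz loads starting from zero, and that the first force admits a continuum of them.

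*2020 Mathematics Subject Classification.* 74C05, 74M15, 49J40, 65M12.

*Key words and phrases.* Elasto-plastic contact, Signorini condition, rate-independent evolution, non-uniqueness, implicit Euler scheme.

## 1. INTRODUCTION

This paper is concerned with the well-posedness of quasi-static small-strain plasticity with an associative flow law and linear hardening in the presence of a rigid, frictionless obstacle. Each of the two nonlinearities is well understood on its own. Without the obstacle, the evolution has exactly one solution and the implicit Euler scheme converges to it [2, 10, 13]. Even without hardening the stress is unique [6]. Without plasticity, one obtains at each time a Signorini problem, which is uniquely solvable for a clamped body [15].

For the combined model, the analysis has concentrated on stationary problems and single time steps. An early contribution is [12], and generalized Newton methods for the discrete equations are developed in [5, 9]. Hintermüller and Rösel [11] state the time-continuous contact problem, pass to one implicit Euler step, and design a function space solver for this uniquely solvable step. This leaves open whether the evolution itself is determined by its data and whether the computed steps approximate it. Unique solvability and error estimates are available for viscoplastic materials [7], but these results do not cover rate-independent flow.

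The general theory of rate-independent systems does not decide the question either. The uniqueness results of [4, 16] need more than uniform convexity of the energy, such as Lipschitz continuous second derivatives or convex stable sets. Eliminating a displacement that is subject to a unilateral constraint does not in general preserve these properties. Non-uniqueness is known for abstract quasi-variational inequalities [4] and for softening materials [8]. The closest earlier result is Ballard's counterexample [3] for elastic contact with arbitrarily small Coulomb friction. There the friction bound depends on the unknown pressure, whereas the present model has a fixed, convex dissipation potential and a uniformly convex energy. To our knowledge, neither a uniqueness proof nor a counterexample has been given for it.

We show that uniqueness and convergence of the time discretization can both fail. We consider any smooth, homogeneous and isotropic three-dimensional body that is clamped along whole boundary components and touches the obstacle at a point near which the gap is smooth. For arbitrary material constants, however large the hardening modulus, there is a $C^\infty$ volume force with one purely elastic and one plastic response (Theorem 3.3). For another such force, the Euler approximations on uniform grids do not converge (Theorem 3.4). Both forces are specially constructed and perform infinitely many small cycles after a certain instant. For kinematic hardening we also prove existence and subsequential convergence, without the geometric restrictions (Theorem 3.1).

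The mechanism is a ratchet. Small plastic inclusions raise a bulge on the surface. The obstacle presses on this bulge, the pressure makes the inclusions yield further, and the bulge grows. Stacking many layers of inclusions at widely different depths makes the feedback strong enough to overcome any hardening. Each load cycle then multiplies the plastic strain by a fixed factor. Letting cycles accumulate at the branching time is a device familiar from other counterexamples in unilateral mechanics [3, 19].

## 2. PROBLEM FORMULATION

Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz domain with outer normal $n$. It is clamped on a closed set $\Gamma_d\subset\partial\Omega$ of positive surface measure. The potential contact zone $\Gamma_c$ is a relatively open subset of $\Sigma:=\partial\Omega\setminus\Gamma_d$, and the gap is a measurable function $\psi\ge0$ on $\Gamma_c$. The elasticity tensor $\mathbb C$ is constant and isotropic, with shear modulus $\mu>0$ and Poisson ratio $\nu\in(-1,\frac12)$. The yield stress is $\sigma_y>0$ and the modulus of kinematic hardening is $H\ge0$. Isotropic hardening is treated in Remark 6.2.

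We write $|\cdot|$ for the Frobenius norm, $(\cdot,\cdot)$ for the $L^2(\Omega)$ product, $\varepsilon(u)$ for the symmetric gradient, and $v\odot w$ for the symmetric part of $v\otimes w$. Let $Q_0$ be the space of symmetric, trace-free $L^2$ matrix fields, and set

$$X:=\{v\in H^1(\Omega)^3: v=0\text{ on }\Gamma_d\},\qquad Y:=X\times Q_0,$$

$$\mathcal U:=\{v\in X: v\cdot n\le\psi\text{ a.e. on }\Gamma_c\},\qquad K:=\{\eta\in Q_0:|\eta|\le\sigma_y\text{ a.e.}\}.$$

A state $y=(u,p)\in Y$ consists of a displacement and a plastic strain. Its stress and relative stress are

$$\sigma:=\mathbb C(\varepsilon(u)-p),\qquad \xi:=\operatorname{dev}\sigma-Hp.$$

**Time-continuous problem.** Given a load $l:[0,T]\to X^*$, a *solution* is a Lipschitz map $y:[0,T]\to Y$ such that

$$u\in\mathcal U,\qquad(\sigma,\varepsilon(v-u))\ge\langle l,v-u\rangle\quad\forall v\in\mathcal U,\tag{2.1}$$

$$\xi\in K,\qquad(\dot p,\eta-\xi)\le0\quad\forall\eta\in K\tag{2.2}$$

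for a.e. $t$. Unless stated otherwise, $l(0)=0$ and $y(0)=0$. This is the weak form of [11, (2.4)–(2.13)] for kinematic hardening. A state is called *stable* for a given load if it satisfies (2.1) and $\xi\in K$. In the counterexamples the load is a pure volume force, $\langle l,v\rangle=(f,v)$.

**Time-discrete problem.** Let $H>0$. Given nodes $0=t_0<t_1<\dots$ and a state $y_0$, the implicit Euler scheme defines $y_i$ as the minimizer over $\mathcal U\times Q_0$ of

$$\tfrac12\big(\mathbb C(\varepsilon(u)-p),\varepsilon(u)-p\big)+\tfrac H2\|p\|_{L^2}^2+\sigma_y\|p-p_{i-1}\|_{L^1}-\langle l(t_i),u\rangle .\tag{2.3}$$

The quadratic part is coercive on $Y$ by Korn's inequality. Hence $y_i$ exists, is unique and depends continuously on $p_{i-1}$. It is characterized by (2.1) and (2.2) at time $t_i$, with $p_i-p_{i-1}$ in place of $\dot p$.

## 3. EXISTENCE, NON-UNIQUENESS AND NON-CONVERGENCE

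We begin with the positive result. It allows for perturbed data, which will be needed later.

**Theorem 3.1** (Existence). *Let $H>0$. Let $l_m:[0,T]\to X^*$ be equi-Lipschitz loads converging uniformly to $l$. Let $y_m^0$ be stable for $l_m(0)$, with $y_m^0\to y^0$ in $Y$. Consider the piecewise linear interpolants of the Euler iterates for these data, on partitions whose step sizes tend to zero. Then a subsequence converges in $C([0,T];Y)$ to a solution with load $l$ and initial value $y^0$. In particular, a solution exists for every Lipschitz load with $l(0)=0$.*

*Proof.* See Appendix A. □

The negative results hold in the following setting.

**Assumption 3.2** (Geometry). *The boundary $\partial\Omega$ is of class $C^\infty$, and $\Gamma_d$ is a union of connected components of $\partial\Omega$. There is a point $x_0\in\Gamma_c$ with $\psi(x_0)=0$ near which $\psi$ is of class $C^\infty$.*

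An example is a hollow ball that is clamped on its inner surface and touches a plane. From now on $T=2$. We call a force $f$ *smooth* if $f\in C^\infty([0,2]\times\bar\Omega)^3$ and $f(0)=0$. We call a solution *regular* if it belongs to $C^\infty([0,2];W^{2,\infty}\times W^{1,\infty})$. Regular solutions satisfy the contact conditions and the flow law pointwise.

**Theorem 3.3** (Non-uniqueness). *Let Assumption 3.2 hold and let $H\ge0$. There is a smooth force with two regular solutions $y^\circ$ and $y^*$ that coincide on $[0,1]$ and have the following properties.*

(i) *The solution $y^\circ$ has no plastic strain and no contact pressure. It satisfies $|\operatorname{dev}\sigma^\circ|<\sigma_y$ on $\bar\Omega$ for $t\ne1$, and $u^\circ\cdot n<\psi$ on $\Gamma_c$ for $t>1$.*

(ii) *We have $p^*(t)\neq0$ for all $t>1$. The contact pressure of $y^*$ is nonzero at times arbitrarily close to $1$, so the two stresses differ as well.*

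(iii) *If $H>0$, then every number in $[0,\|p^*(2)\|_{L^2}]$ equals $\|p(2)\|_{L^2}$ for some solution with the same force.*

Thus the elastic response reaches the yield surface at a single instant, and afterwards it stays strictly away from both constraints. The body may nevertheless start to flow. One might hope that the scheme (2.3) at least selects one solution, but it need not.

**Theorem 3.4** (Non-convergence). *Let Assumption 3.2 hold and let $H>0$. There are a smooth force, two regular solutions $y^a,y^b$ with $p^a(2)\ne p^b(2)$, and step sizes $\tau_k\to0$ with $1/\tau_k\in\mathbb N$, such that the following holds. On the uniform grid of width $\tau_k$, the Euler iterates agree at every node with $y^a$ if $k$ is even and with $y^b$ if $k$ is odd.*

The iterates in Theorem 3.4 are exact minimizers of (2.3), so no solver for the single step can remove the effect. Both theorems are proved in section 6. Assumption 3.2 is in force throughout sections 4–6.

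## 4. AUXILIARY RESULTS ON PLASTIC INCLUSIONS

Choose coordinates with $x_0=0$ and $n(x_0)=-e_3$, and write $x=(x',x_3)$. All plastic strains in the construction are multiples of

$$M:=\tfrac1{\sqrt6}\operatorname{diag}(-1,-1,2).$$

Note that $|M|=1$, $\mathbb CM=2\mu M$ and $\det M\ne0$. For a plastic strain $q$ and a pressure $z$, let $U=U[q,z]\in X$ solve the linear problem

$$\int_\Omega\mathbb C(\varepsilon(U)-q):\varepsilon(v)\,dx=-\int_\Sigma z\,v\cdot n\,dS\qquad\forall v\in X.\tag{4.1}$$

With $S(v):=2\mu\operatorname{dev}\varepsilon(v)$ we set

$$h[q,z]:=U\cdot n,\qquad\Theta[q,z]:=S(U)-(2\mu+H)q,\qquad\theta[q,z]:=M:\Theta[q,z].$$

Here $h$ is the outward displacement of the surface, $\Theta$ is the relative stress, and $\theta$ is its component in the flow direction. All three are linear in $(q,z)$. We use the same notation on the half-space $\{x_3>0\}$, where $X$ is replaced by $\{v\in L^6:\nabla v\in L^2\}$.

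A *cell* with center $c$, radius $r$ and amplitude $A>0$ is the field

$$P(x)=A\,(1-|x-c|^2/r^2)^+M.$$

Its support is a closed ball $B$, and $tB$ denotes the concentric ball of radius $tr$. Cells $P_i$ are *separated* if the balls $10B_i$ are pairwise disjoint and lie in the domain.

For smooth $z$, the field $U[0,z]$ is smooth on $\bar\Omega$ by elliptic regularity [1]. Near $B$, the field $U[P,0]$ differs by a smooth field from the Kelvin potential of a polynomial density on $B$, cf. [18]. It is therefore of class $C^1$ on $\bar\Omega$, and smooth on $B$ and on the closure of $\Omega\setminus B$. In particular, $\Theta[P,0]$ is Lipschitz on $\bar\Omega$. The global bounds rely on the absence of corners and of junctions between $\Gamma_d$ and $\Sigma$.

**Lemma 4.1** (Stress near a cell). *Let $P$ be a cell with $10B\subset\Omega$. There is a smooth field $V$, supported in the interior of $2B$, such that $Z:=\Theta[P,0]-S(V)$ vanishes on $B$. Moreover, for some $c_1>0$ and all $x$ near $B$,*

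$$M:Z(x)\le-c_1\operatorname{dist}(x,B).$$

*Proof.* Translate the center to $0$ and put $g:=1-|x|^2/r^2$. The cubic field $W_0:=gMx+r^{-2}(x\cdot Mx)x$ satisfies $\operatorname{dev}\varepsilon(W_0)=gM$. Let $\tilde U$ be a smooth extension of $U[P,0]|_B$. Let $V$ agree with $\tilde U-\frac{2\mu+H}{2\mu}AW_0$ near $B$, and cut it off inside $2B$. With $W:=U[P,0]-\tilde U$ we have near $B$

$$Z=S(W)+(2\mu+H)A\min(g,0)M,$$

and this vanishes on $B$.

Consider $x=(r+t)e$ with $|e|=1$ and small $t>0$. Since $W$ and $\nabla W$ vanish on the sphere,

$$\varepsilon(W)=\tfrac{2A}{r}\,tF+O(t^2),\qquad F=w\odot e,$$

for some vector $w=w(e)$. Outside $B$ we have $\operatorname{div}\mathbb C\varepsilon(U[P,0])=0$. On the sphere we have $\operatorname{div}\mathbb C\varepsilon(\tilde U)=-\frac{2A}r(\mathbb CM)e$. Subtracting gives $(\mathbb CF)e=(\mathbb CM)e$. Hence $\mathbb C(M-F):F=0$, and

$$\mathbb CM:F=2\mu-\mathbb C(M-F):(M-F).$$

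Because $\det F=0\ne\det M$, the subtracted term has a positive lower bound independent of $e$. The claim follows from

$$M:Z=\tfrac{2A}r\,t\,(\mathbb CM:F-2\mu-H)+O(t^2).\qquad\square$$

**The half-space.** Let $G(x,y)$ be Mindlin's Green tensor of the traction-free half-space [17]. It is homogeneous of degree $-1$, invariant under horizontal translations, and smooth up to the boundary for $x\ne y$. It satisfies $|\partial^\alpha G|\le C_\alpha|x-y|^{-1-|\alpha|}$. We identify the boundary with $\mathbb R^2$.

For a unit point pressure at the origin, Boussinesq's solution [14, Chapter 3] has $\sigma_{33}=-3x_3^3/(2\pi|x|^5)$ and $\operatorname{tr}\sigma=-(1+\nu)x_3/(\pi|x|^3)$. Together with the symmetry of (4.1), this gives for a scalar density $\omega$

$$\theta[0,z](x)=-\int_{\mathbb R^2}\kappa(x-y)z(y)\,dy,\qquad h[\omega M,0](y)=\int\kappa(x-y)\,\omega(x)\,dx,\tag{4.2}$$

where

$$\kappa(x):=\frac{x_3\big(9x_3^2-2(1+\nu)|x|^2\big)}{2\sqrt6\,\pi|x|^5},\qquad\int_{\mathbb R^2}\kappa(x',x_3)\,dx'=\frac{1-2\nu}{\sqrt6}=:2c_0>0 .$$

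The kernel $\kappa$ is positive on the vertical axis and negative when $|x'|/x_3$ is large. For $\zeta\in C_c^\infty(\mathbb R^2)$ the function $h[0,\zeta]$ is bounded, and its supremum norm does not change if $\zeta$ is replaced by $d^{-1}\zeta((\cdot-y)/d)$.

Outside the support of $\omega$ we have

$$\theta[\omega M,0](x)=\int\Phi(x,y)\omega(y)\,dy,\qquad\Phi:=4\mu^2(M:\varepsilon_x)(M:\varepsilon_y)G,$$

and $|\Phi|\le C|x-y|^{-3}$. For a cell $P$ it follows that

$$|\theta[P,0](x)|\le CA\,(1+|x-c|/r)^{-3}\tag{4.3}$$

outside $2B$. Inside $2B$ the same bound follows from $U[P,0]=-\int G\operatorname{div}(\mathbb CP)\,dy$ and $|\operatorname{div}\mathbb CP|\le CA/r$.

At a traction-free boundary point, the equation $\sigma_{33}=0$ yields

$$M:\varepsilon(v)=-c_\nu(\partial_1v_1+\partial_2v_2),\qquad c_\nu:=\frac{1+\nu}{\sqrt6\,(1-\nu)}.\tag{4.4}$$

For boundary points $x,y$ and $\alpha,\beta\in\{1,2\}$, Cerruti's formula [14] reads

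$$2\pi\mu\,G_{\alpha\beta}=(1-\nu)\frac{\delta_{\alpha\beta}}{|x-y|}+\nu\frac{(x-y)_\alpha(x-y)_\beta}{|x-y|^3}.$$

The second term has zero tangential divergence. Applying (4.4) in both variables, we obtain

$$\Phi(x,y)=-\frac{2\mu c_\nu^2(1-\nu)}{\pi|x-y|^3}<0\qquad\text{if }x_3=y_3=0,\ x\neq y.\tag{4.5}$$

Next we arrange cells in layers. Let $N\ge2$, $d>0$ and $0\le\varphi\in C_c^\infty(\mathbb R^2)$. For $j\in\mathbb Z^2$, take the cell with center $(jd/N,d)$, radius $d/(25N)$ and integral $(d/N)^2\varphi(jd/N)M$, omitting it if this integral is zero. These cells are separated. Their sum is the *layer* $\Pi_d$.

**Lemma 4.2** (Thin layers). *The number $N$ can be fixed, independently of $\varphi$, so that the following assertions hold.*

(i) *As $d\to0$, we have $h[\Pi_d,0]\ge c_0\varphi-o(1)$ uniformly on $\mathbb R^2$.*

(ii) *We have $|\theta[\Pi_d,0]|\le C\|\varphi\|_\infty/d$ everywhere.*

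(iii) *As $d\to0$, $\theta[\Pi_d,0]$ converges locally uniformly in $\{x_3>0\}$ to a function $\theta_\varphi$ with*

$$|\theta_\varphi(x)|\le C\|\varphi\|_{L^1}x_3^{-3},\qquad|\theta_\varphi(x)|\le C_\varphi\,x_3^{-1/2}.$$

*The constants $C$ do not depend on $\varphi$ or $d$.*

*Proof.* (i) By (4.2) and homogeneity, $h[\Pi_d,0](y)=\sum_j\varphi(jd/N)\,m_j(y)$. Here $N^2m_j(y)$ is a weighted mean of $\kappa$ over the ball of radius $1/(25N)$ about $(j/N-y/d,1)$. For $\frac12\le x_3\le\frac32$ we have $|\kappa|+|\nabla\kappa|\le C(1+|x'|)^{-3}$. Therefore $\sum_jm_j=2c_0+O(1/N)$, uniformly in $y$ and $d$. Fix $N$ so that this sum is at least $c_0$.

Moreover, $\sum_j|m_j|\le C$, and the terms with $|jd/N-y|>Rd$ contribute at most $C/R$ to this sum. Since $\varphi$ is uniformly continuous, $h[\Pi_d,0]-\varphi\sum_jm_j\to0$ uniformly.

(ii) The amplitudes are at most $C\|\varphi\|_\infty/d$. The bound (4.3) is summable over a two-dimensional lattice, uniformly in $x$.

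(iii) The scalar density of $\Pi_d$ converges weakly to the surface measure $\varphi\,dS$, and its support stays bounded. Hence $\theta_\varphi(x)=\int_{\mathbb R^2}\Phi(x,y)\varphi(y)\,dy$, which gives the first bound. By (4.4), the derivative $M:\varepsilon_y$ in $\Phi$ is tangential on the boundary. Integration by parts yields

$$|\theta_\varphi(x)|\le C\int\frac{|\nabla\varphi(y)|}{|x-y|^2}\,dy\le Cx_3^{-1/2}\int\frac{|\nabla\varphi(y)|}{|x'-y|^{3/2}}\,dy .\qquad\square$$

The following result is the core of the construction. It provides a plastic strain each cell of which can be driven further by pressing on the bulge that the strain itself creates.

**Proposition 4.3** (Ratchet). *In the half-space there are finitely many separated cells $P_j$, with sum $P$, and nonzero pressures $0\le z_j\in C_c^\infty(\mathbb R^2)$ such that for every $j$*

$$h[P,0]>0\ \text{ and }\ h[P,z_j]>0\quad\text{on }\operatorname{supp}z_j,\qquad\theta[P,z_j]>0\quad\text{on }B_j.\tag{4.6}$$

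*Proof.* **Step 1: two deep cells.** Choose $\ell\ge1$ so large that

$$\kappa(2\ell,0,1)<0<\kappa(0,0,1)+\kappa(2\ell,0,1).$$

Put $y_\pm:=(\pm\ell,0)$, and let $D_\pm(\varrho)$ be the closed disc of radius $\varrho$ about $y_\pm$. Take cells $P_\pm$ centered at $(y_\pm,1)$, with equal amplitudes and equal small radii not exceeding $1/20$. By (4.2), we can choose the amplitude and constants $\varrho_0\le\frac12$ and $c_1>0$ such that

$$h[P_++P_-,0]\ge3\ \text{ on }D_\pm(\varrho_0),\qquad\kappa(x-y)\le-c_1\ \text{ for }x\in B_\pm,\ y\in D_\mp(\varrho_0).\tag{4.7}$$

Let $C_0:=1+\sup|\theta[P_++P_-,0]|$.

**Step 2: pressure profiles.** Choose a nonzero $0\le\zeta\in C_c^\infty(\mathbb R^2)$ with $|h[0,\zeta]|\le1$. Place its support so far from the origin that, by (4.2), $\theta[0,\zeta]\ge\gamma$ on $\{|x-e_3|\le\frac12\}$ for some $\gamma>0$. Choose also a nonzero $0\le\zeta_1\in C_c^\infty(\mathbb R^2)$, supported in $\{|y|\le\frac14\}$, with $|h[0,\zeta_1]|\le1$.

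**Step 3: the layers.** For $\varrho\le\varrho_0$, let $\varphi$ be smooth with $0\le\varphi\le\delta$, equal to $\delta$ on both discs $D_\pm(\varrho/4)$, and supported in the discs $D_\pm(\varrho/2)$. By Lemma 4.2(ii), we can fix $\delta>0$ independently of $\varrho$ such that

$$|\theta[\Pi_d,0]|\le\gamma/(4d)\qquad\text{for all }d.\tag{4.8}$$

Given $L\in\mathbb N$, choose depths $d_1,\dots,d_L$ one after another, with $d_1\le\frac14$ and $d_{m+1}\le d_m/4$. Take each $d_m$ so small that

- $h[\Pi_{d_m},0]\ge c_0\varphi-1/L$ on $\mathbb R^2$, and
- $|\theta[\Pi_{d_m},0]-\theta_\varphi|\le1/L$ on $B_\pm$ and on the cells of the layers $1,\dots,m-1$.

The cells of $P:=P_++P_-+\sum_m\Pi_{d_m}$ are separated, and by (4.7)

$$h[P,0]\ge2+Lc_0\varphi\qquad\text{on }D_\pm(\varrho).\tag{4.9}$$

We now fix $\varrho$, $L$ and $d_1$, in this order.

**Step 4: driving the deep cells.** For $P_\pm$ take the pressure $z:=Lc_0\delta\varrho^{-1}\zeta_1((\cdot-y_\mp)/\varrho)$. On its support $\varphi=\delta$, and $|h[0,z]|\le Lc_0\delta$. Hence (4.9) gives the first two inequalities in (4.6). On $B_\pm$, (4.7) and Lemma 4.2(iii) give

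$$\theta[P,z]\ge L\delta\Big(c_0c_1\varrho\int\zeta_1-C\varrho^2\Big)-C_0,$$

with $C$ independent of $\varrho$ and $L$. This is positive if we first fix $\varrho$ small and then $L$ large.

**Step 5: driving the layers.** For a cell with center $(c',d_m)$ take $z:=d_m^{-1}\zeta((\cdot-c')/d_m)$. If $d_1$ is small, its support lies in one of the discs $D_\pm(\varrho)$. Since $|h[0,z]|\le1$, the first two inequalities again follow from (4.9). On the cell we use (4.8) for the layers $1,\dots,m$ and Lemma 4.2(iii) for the others. This gives

$$\theta[P,z]\ge\frac\gamma{d_m}-\sum_{i\le m}\frac\gamma{4d_i}-LC_\varphi\Big(\frac{d_m}2\Big)^{-1/2}-C_0\ge\frac{2\gamma}{3d_m}-2LC_\varphi d_m^{-1/2}-C_0 .$$

The right-hand side is positive for all $m$ once $d_1$ is small enough. □

For Theorem 3.4 we need two ratchets that inhibit each other.

**Proposition 4.4** (Two ratchets in $\Omega$). *For every sufficiently small $\rho>0$ there are separated cells $P_j$ in $\Omega$ and nonzero pressures $0\le z_j\in C_c^\infty(\Gamma_c)$, indexed by two disjoint finite sets $\mathcal A$ and $\mathcal B$, with the following properties. Each of the two families satisfies (4.6), with $P$ the sum of its own cells. If $i$ and $j$ belong to different families, then*

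$$h[P_i,0]<0\ \text{ on }\operatorname{supp}z_j,\qquad\theta[P_i,0]<0\ \text{ on }B_j.\tag{4.10}$$

*The supports of the pressures lie within distance $O(\rho)$ of $x_0$. The balls $10B_j$ have distance at least a fixed multiple of $\rho$ from $\partial\Omega$.*

*Proof.* In the half-space, take the ratchet of Proposition 4.3 and its translate by $Re_1$. For large $R$, the first inequality in (4.10) follows from the sign of $\kappa$. The second follows from (4.5), since $R^3\Phi(x,y\pm Re_1)\to\Phi(0,\pm e_1)<0$ uniformly for bounded $x$ and $y$. Fix such an $R$.

Now transplant the data to $\Omega$ by $q^\rho(x):=q(x/\rho)$ and, on $\Gamma_c$ near $x_0$, by $z^\rho(x):=z(x'/\rho)$. Consider $U_\rho(x):=\rho^{-1}U[q^\rho,z^\rho](\rho x)$ on $\Omega/\rho$. The inequality $\|v\|_{L^6}+\|\nabla v\|_{L^2}\le C\|\varepsilon(v)\|_{L^2}$ on $X$ is invariant under this scaling. Together with a local trace inequality, it bounds $U_\rho$ in $L^6$ and $\nabla U_\rho$ in $L^2$.

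Flatten $\partial(\Omega/\rho)$ by maps that tend to the identity in $C^\infty_{\rm loc}$. As $\operatorname{div}\mathbb Cq$ is bounded, the local estimates for the traction problem [1] bound $U_\rho$ in $W^{2,4}_{\rm loc}$ up to the boundary. Every limit point in $C^1_{\rm loc}$ solves the half-space problem, whose solution is unique. Thus $U_\rho$ converges in $C^1_{\rm loc}$ to the half-space solution. The conditions (4.6) and (4.10) are finitely many strict inequalities on compact sets, so they persist for small $\rho$. □

## 5. CONSTRUCTION OF THE LOADS

For a vector $a=(a_j)_{j\in\mathcal A\cup\mathcal B}$ put $p(a):=\sum_ja_jP_j$. Let $w\in C^\infty(\bar\Omega)^3$ satisfy $w=0$ on $\Gamma_d$ and $\mathbb C\varepsilon(w)n=0$ on $\Sigma$, and put

$$f:=-\operatorname{div}\mathbb C\varepsilon(w).\tag{5.1}$$

For every $a$ and $z$, the state $(w+U[p(a),z],\,p(a))$ is in equilibrium with the force $f$ and the pressure $z$. Its relative stress is $S(w)+\Theta[p(a),z]$, and its remaining gap is $\psi-w\cdot n-h[p(a),z]$. We shall choose $w$ so that two such states obey the contact conditions and the flow law simultaneously.

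**The preload.** Let $\eta_0,\eta_1:[0,\infty)\to[0,1]$ be smooth and non-increasing. We require that $\eta_0=1$ on $[0,2]$, that $\operatorname{supp}\eta_0\subset[0,10)$, and that $t|\eta_0'(t)|\le1$. This is possible because $\log5>1$. We require that $\eta_1=1$ on $[0,1]$, that $\eta_1<1$ on $(1,\infty)$, and that $\operatorname{supp}\eta_1\subset[0,2)$. With $c_j$ and $r_j$ the center and radius of $B_j$, set

$$w_j^k(x):=\frac{\sigma_y}{2\mu}\,\eta_k\Big(\frac{|x-c_j|}{r_j}\Big)M(x-c_j)\quad(k=0,1),\qquad w^0:=\sum_jw_j^0 .$$

At $x=c_j+tr_je$ with $|e|=1$ we have $S(w_j^k)=\sigma_y\big(\eta_kM+t\eta_k'\operatorname{dev}(e\odot Me)\big)$. Also $M:(e\odot Me)=|Me|^2\le\frac23$. Therefore

$$\sigma_y^{-2}|S(w^0_j)|^2\le\eta_0^2+|Me|^2\,t|\eta_0'|\,\big(t|\eta_0'|-2\eta_0\big).$$

The right-hand side is at most $\eta_0^2$ if $\eta_0\ge\frac12$, and at most $\frac14+\frac23$ otherwise. We obtain

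$$|S(w^0)|\le\sigma_y,\qquad S(w^0)=\sigma_yM\text{ on }2B_j,\qquad S(w_j^1)=\sigma_yM\text{ on }B_j,\qquad M:S(w_j^1)\le\sigma_y\eta_1.\tag{5.2}$$

We also need to prescribe normal displacements without creating tractions. Consider a collar of $\Sigma$ whose width $t_0$ is a small fixed multiple of $\rho$, so that it avoids $\Gamma_d$ and all balls $10B_j$. For $g\in C^\infty(\Sigma)$ define

$$(\mathcal Eg)(y-tn(y)):=\eta_1(2t/t_0)\big(g(y)n(y)+t\,m(y)\big),$$

where $m$ is determined by $\mathbb C\varepsilon(\mathcal Eg)n=0$ on $\Sigma$. Since $m\mapsto\mathbb C(m\odot n)n$ is invertible, $m$ is a linear expression in $g$ and $\nabla g$ with smooth coefficients. Hence

$$\|\nabla\mathcal Eg\|_\infty\le C\big(t_0^{-1}\|g\|_\infty+\|\nabla g\|_\infty+t_0\|\nabla^2g\|_\infty\big).$$

Let $\chi\in C_c^\infty(\Gamma_c)$, $0\le\chi\le1$, be a cut-off function at scale $\rho$ that equals $1$ near the supports of all $z_j$. Since $\psi\ge0$ and $\psi(x_0)=0$, also $\nabla\psi(x_0)=0$. It follows that $\|\nabla\mathcal E(\chi\psi)\|_\infty=O(\rho)$. We now fix $\rho$ so small that Proposition 4.4 applies and $|S(\mathcal E(\chi\psi))|\le\sigma_y/2$. The preload is

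$$w_*:=w^0+\mathcal E(\chi\psi).$$

**Moves.** The two plastic strains will be $p(a)$ and $p(b)$ with non-negative vectors $a$ and $b$. The *size* of the pair $(a,b)$ is $s:=\sum_j(a_j+b_j)$.

**Definition 5.1** (Move). A *move of $a$* consists of

- a nonempty index set $\mathcal I$,
- a pressure $z$, which is a non-negative multiple of some $z_j$, and
- a segment of pairs $(a,b)$, possibly a single point, along which the entries $a_i$ with $i\in\mathcal I$ do not decrease and all other entries are constant.

At every point of the segment we require $a_i>0$ for $i\in\mathcal I$ and

$$h[p(a-b),0]>0\ \text{ and }\ h[p(a-b),z]>0\ \text{ on }\operatorname{supp}z,\qquad\theta[p(a-b),z]>0\ \text{ on }B_i\ \ (i\in\mathcal I).\tag{5.3}$$

A *move of $b$* is defined by exchanging $a$ and $b$.

Multiplying $a$, $b$ and $z$ by a positive number turns a move into a move.

**Proposition 5.2** (Realization of moves). *For every finite list of moves there is $s_0>0$ with the following property. Let $T_1,T_2,\dots\subset(1,2]$ be adjacent closed intervals of lengths $\Delta_m$, ordered from right to left and accumulating at $1$. Assign to each $T_m$ a positive multiple of a move from the list, such that the move on $T_{m+1}$ ends where the move on $T_m$ starts. Let $s_m$ be the final size on $T_m$, and suppose that*

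$$s_1\le s_0,\qquad s_m\Delta_m^{-k}\to0\quad(m\to\infty)\quad\text{for every }k\in\mathbb N.\tag{5.4}$$

*Then there are a smooth force and regular solutions $y^a,y^b$ with plastic strains $p(a(t))$ and $p(b(t))$. The pair $(a(t),b(t))$ vanishes on $[0,1]$, runs through the assigned segment on $T_m$, and is constant after $T_1$. The two solutions agree on $[0,1]$, and both contact pressures vanish there, at the endpoints of each $T_m$, and after $T_1$.*

*Let $R_m$ be the middle four fifths of $T_m$. For a move of $a$ on $T_m$ the following holds, and symmetrically for a move of $b$.*

(i) *The vector $a$ changes only just before $R_m$. From the start of this change to the end of $R_m$, the solution $y^a$ has contact pressure $z$, and $\xi^a=\sigma_yM$ on $B_i$ for all $i\in\mathcal I$.*

(ii) *Throughout $T_m$, the solution $y^b$ has no contact pressure, and it satisfies $|\xi^b|<\sigma_y$ on $\bar\Omega$ and $u^b\cdot n<\psi$ on $\Gamma_c$.*

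*Proof.* Consider a positive multiple of a move of $a$. The list is finite and the segments are compact. All constants below can therefore be chosen uniformly, with the dependence on the multiple expressed through $s$.

**Step 1: definition of $w$.** Choose $\Lambda_0$ such that $|h[p(a),\alpha z]|$ and $|h[p(b),0]|$ are less than $\Lambda_0s$ for all $\alpha\in[0,1]$. By (5.3) and linearity, there is a cut-off function $0\le\vartheta\le1$, supported in $\{\chi=1\}$ and equal to $1$ on $\operatorname{supp}z$, such that

$$h[p(a-b),\alpha z]>0\quad\text{on }\operatorname{supp}\vartheta$$

along the segment, for all $\alpha\in[0,1]$. Let $V_i$ and $Z_i$ be given by Lemma 4.1. Let $\chi_i$ be a cut-off function that is supported in the interior of $2B_i$ and equals $1$ near $B_i$. The field $U_i:=U[p(a)-a_iP_i,z]$ is smooth on $2B_i$.

We use switches $\alpha_1,\alpha_2,\alpha_3\in[0,1]$, where $\alpha_2>0$ is allowed only if $\alpha_1=1$, and $\alpha_3>0$ only if $\alpha_2=1$. With a constant $\Lambda$ to be chosen, set

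$$
\begin{aligned}
w:={}&w_*-\Lambda s\,w^0-\mathcal E\Big((1-\alpha_1\vartheta)\Lambda_0s+\alpha_1\vartheta\,h[p(a),\alpha_2z]\Big)\\
&+\alpha_3\sum_{i\in\mathcal I}\big(\Lambda s\,w_i^1-a_iV_i-\chi_iU_i\big).
\end{aligned}
$$

This field is smooth, vanishes on $\Gamma_d$, and is traction-free on $\Sigma$. Define $f$ by (5.1), and put

$$y^a:=\big(w+U[p(a),\alpha_2z],\,p(a)\big),\qquad y^b:=\big(w+U[p(b),0],\,p(b)\big).$$

**Step 2: the contact conditions.** The remaining gaps on $\Gamma_c$ are

$$\psi-u^a\cdot n=(1-\chi)\psi+(1-\alpha_1\vartheta)\big(\Lambda_0s-h[p(a),\alpha_2z]\big),$$

$$\psi-u^b\cdot n=(1-\chi)\psi+(1-\alpha_1\vartheta)\big(\Lambda_0s-h[p(b),0]\big)+\alpha_1\vartheta\,h[p(a-b),\alpha_2z].$$

The second gap is positive. The first is non-negative, and it vanishes on $\operatorname{supp}z$ whenever $\alpha_2>0$. Hence both states satisfy (2.1).

**Step 3: the yield condition.** Suppose first that $\alpha_3=0$, or that $x$ lies outside the balls $2B_i$ with $i\in\mathcal I$. Then $|\xi^a|$ and $|\xi^b|$ are at most $(1-\Lambda s)\sigma_y+Cs$ on the balls $10B_j$, and at most $\sigma_y/2+Cs$ elsewhere. The constant $C$ does not depend on $\Lambda$. Both bounds are less than $\sigma_y$ if $\Lambda$ is large and $s$ is then small.

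Now let $\alpha_3=1$ and $x\in2B_i$ with $i\in\mathcal I$, and put $d:=\operatorname{dist}(x,B_i)$. By (5.2) we have $\xi^a=\sigma_yM+E^a$ and $\xi^b=\sigma_yM+E^b$, where

$$E^a=-\Lambda s\big(\sigma_yM-S(w_i^1)\big)+a_iZ_i+S\big((1-\chi_i)U_i\big),\qquad E^b=E^a-\Theta[p(a-b),z].$$

The field $E^a$ vanishes on $B_i$, and its first term has a non-positive $M$-component. Along the segment, $a_i$ is at least a fixed multiple of $s$. By Lemma 4.1 and (5.3), there are $d_0,c>0$, independent of $\Lambda$, such that

$$M:E^a\le-csd,\qquad M:E^b\le-cs\qquad\text{for }d\le d_0.\tag{5.5}$$

For $d\ge d_0$, both $M$-components are at most

$$-\Lambda s\sigma_y\big(1-\eta_1(1+d_0/r_i)\big)+Cs,$$

again with $C$ independent of $\Lambda$. Fix $\Lambda$ so large that (5.5) holds on all of $2B_i$.

For this $\Lambda$ we have $|E^a|\le C'sd$ and $|E^b|\le C's$. Since

$$|\sigma_yM+E|^2=\sigma_y^2+2\sigma_y\,M:E+|E|^2,$$

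there is $s_0>0$ such that $|\xi^a|\le\sigma_y$ and $|\xi^b|<\sigma_y$ for $s\le s_0$. Moreover, $\xi^a=\sigma_yM$ on $B_i$. The case $0<\alpha_3<1$ follows by convexity, because both relative stresses are affine in $\alpha_3$.

**Step 4: time dependence.** In the first tenth of $T_m$, raise $\alpha_1$, $\alpha_2$ and $\alpha_3$ from $0$ to $1$ one after another, and then traverse the segment. Keep everything constant on $R_m$. In the last tenth, lower $\alpha_3$, $\alpha_2$ and $\alpha_1$ one after another. Use fixed smooth monotone profiles, rescaled to $T_m$ and constant near its endpoints.

The plastic strain changes only while $\alpha_3=1$. Its rate is then a non-negative multiple of $M$, supported where $\xi^a=\sigma_yM$. Hence (2.2) holds for both states.

When all switches vanish, $w$ depends only on $s$. Consecutive moves therefore fit together smoothly. After $T_1$ we keep everything constant. On $[0,1]$ we put $w=\omega(t)w_*$, where $\omega$ increases strictly from $0$ to $1$ and all its derivatives vanish at $t=1$. On this interval both states equal $(w,0)$. They satisfy (2.1) and (2.2) without contact pressure, since $|S(w_*)|\le\sigma_y$ and $w_*\cdot n=\chi\psi$.

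Finally, on $T_m$ the $k$-th time derivatives of $w-w_*$, $a$, $b$ and $\alpha_2z$ are $O(s_m\Delta_m^{-k})$ in every spatial $C^j$ norm. By (5.4) they tend to zero as $t\downarrow1$. Thus $f$ is smooth and both solutions are regular. □

## 6. BRANCHING AND TIME-STEPPING

We first record when the Euler scheme follows one of the constructed solutions exactly.

**Lemma 6.1** (Exactness of the scheme). *Let $H>0$, and let $y$ be one of the solutions from Proposition 5.2. Suppose that the Euler iterate at a node $\bar t>1$ equals $y(\bar t)$, and that every interval $R_m$ lying after $\bar t$ contains a node. Then the iterates equal $y$ at all later nodes.*

*Proof.* Let $y=y^a$, and let $t_{i-1}<t_i$ be consecutive nodes with $t_{i-1}\ge\bar t$. Suppose that $a$ changes between them during the move on $T_m$. Since $R_m$ contains a node, $t_i$ lies between the start of this change and the end of $R_m$. In particular, only one move is involved. By Proposition 5.2(i), the increment $p(t_i)-p(t_{i-1})$ is a non-negative multiple of $M$, supported where $\xi(t_i)=\sigma_yM$. Hence $y(t_i)$ satisfies the optimality conditions of (2.3). The same is clearly true if $a$ does not change. The claim follows by induction from the uniqueness of the minimizer. □

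**Ratchet cycles.** Let $\mathbf 1_{\mathcal A}$ and $\mathbf 1_{\mathcal B}$ be the indicator vectors of the two families. By continuity, there is $\beta>0$ such that (4.6) for the family $\mathcal A$ remains true with $P=p(a)$ whenever

$$\mathbf 1_{\mathcal A}\le a\le(1+\beta)\mathbf 1_{\mathcal A}.$$

We choose $\beta$ so that the same holds for $\mathcal B$. Let $b\ge0$ be supported in $\mathcal B$. By (4.10), subtracting $p(b)$ can only increase the quantities in (4.6). Raising $a_j$ from $1$ to $1+\beta$ is therefore a move of $a$, with $\mathcal I=\{j\}$ and $z=z_j$. Doing this for each $j\in\mathcal A$ in turn gives a *cycle of $a$*, which multiplies $a$ by $1+\beta$ and leaves $b$ unchanged. Cycles of $b$ on the family $\mathcal B$ are defined in the same way.

*Proof of Theorem 3.3.* Take $b=0$ and concatenate the cycles of $a$ scaled by $(1+\beta)^{-k}$, for all $k\ge k_0$. The sizes $s_m$ decay geometrically. Condition (5.4) holds for $\Delta_m=1/(2m^2)$ if $k_0$ is large. Put $y^\circ:=y^b$ and $y^*:=y^a$. Assertions (i) and (ii) follow from Proposition 5.2; for $t<1$ we use that $\omega(t)<1$ in its proof.

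For (iii) we use a connectedness argument of Kneser type. Let $\bar t_m$ be the left endpoint of $T_m$. Both contact pressures vanish at this time. Hence, for each $c\in[0,1]$, the state

$$y_{m,c}:=(1-c)\,y^\circ(\bar t_m)+c\,y^*(\bar t_m)$$

is stable for $l(\bar t_m)$. Run the Euler scheme on $[1,2]$ from $y_{m,c}$ with the load $l_m(t):=l(\max(t,\bar t_m))$. Use a partition that begins with the nodes $1$ and $\bar t_m$, has steps of length at most $\bar t_m-1$, and meets $R_1,\dots,R_m$.

The first step leaves the stable state unchanged. By Lemma 6.1, the final plastic strain is $0$ for $c=0$ and $p^*(2)$ for $c=1$. It depends continuously on $c$. Any prescribed norm between $0$ and $\|p^*(2)\|_{L^2}$ is therefore attained for some $c=c_m$.

As $m\to\infty$ we have $y_{m,c_m}\to y^\circ(1)$ and $l_m\to l$. Theorem 3.1, applied on $[1,2]$, yields a solution starting from $y^\circ(1)$ with the prescribed final norm. We extend it by $y^\circ$ on $[0,1]$. □

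*Proof of Theorem 3.4.* **Step 1: seed moves.** By (4.10), there is $\delta=(1+\beta)^{-N_0}$ with $N_0\in\mathbb N$ such that

$$\theta[p(\delta\mathbf 1_{\mathcal A}-\mathbf 1_{\mathcal B}),0]>0\quad\text{on }B_i\text{ for all }i\in\mathcal A,$$

and likewise with the families exchanged. The single point $(a,b)=(\delta\mathbf 1_{\mathcal A},\mathbf 1_{\mathcal B})$, with $\mathcal I=\mathcal A$ and $z=0$, is thus a move of $a$. We call its multiples *seeds of $a$*, and define seeds of $b$ symmetrically.

Suppose that $a$ is supported in $\mathcal A$ and that $T_m$ carries a seed of $a$. On $R_m$ we then have $\xi^a=\sigma_yM$ on the entire support of $p^a$. Consequently, a single Euler step from a state with $p=0$ to a time $t\in R_m$ produces exactly $y^a(t)$. The same holds for seeds of $b$ and $y^b$.

**Step 2: a periodic sequence.** Starting at $(\delta\mathbf 1_{\mathcal A},\mathbf 1_{\mathcal B})$, perform

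1. a seed of $a$,
2. $2N_0$ cycles of $a$, which lead to $(\delta^{-1}\mathbf 1_{\mathcal A},\mathbf 1_{\mathcal B})$,
3. a seed of $b$, and
4. $2N_0$ cycles of $b$.

The result is $\delta^{-2}$ times the initial pair. Let $J$ be the number of moves in this period. Concatenate the periods scaled by $\delta^{2k}$, for all $k\ge k_0$, with $k_0$ so large that $s_1\le s_0$. The sizes again decay geometrically backwards in time.

**Step 3: the schedule.** Going backwards in time, split the moves into consecutive blocks $k=1,2,\dots$. Let block $k$ contain $n_k$ moves, with $kJ\le n_k\le(k+1)J$. Choose $n_k$ so that the earliest move of the block is a seed of $a$ for even $k$ and a seed of $b$ for odd $k$. Put

$$\tau_0:=1,\qquad\tau_k:=\frac{\tau_{k-1}}{8n_k},$$

and give every move in block $k$ the duration $2\tau_k$. Block $k$ then lasts $\tau_{k-1}/4$, so all blocks fit into $(1,2]$.

The sizes in block $k$ are at most $Ce^{-ck^2}$, while $1/\tau_k\le(Ck)^k$. Hence (5.4) holds. Proposition 5.2 provides a smooth force and two regular solutions. Their final plastic strains are nonzero and have disjoint supports.

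**Step 4: the Euler iterates.** Since $1/\tau_k\in\mathbb N$, the uniform grid of width $\tau_k$ contains $t=1$. Up to this node the iterates equal the common elastic solution. Block $k$ begins at a time $1+e_k$ with

$$0<e_k=\tfrac14(\tau_k+\tau_{k+1}+\dots)\le\tfrac13\tau_k .$$

The interval $R_m$ of its earliest move is $[1+e_k+\frac15\tau_k,\ 1+e_k+\frac95\tau_k]$, and it contains the next node $1+\tau_k$. By Step 1, the iterate at this node is $y^a(1+\tau_k)$ for even $k$ and $y^b(1+\tau_k)$ for odd $k$. Every later interval $R_m$ has length at least $\frac85\tau_k$ and therefore contains a node. Lemma 6.1 completes the proof. □

**Remark 6.2** (Isotropic and combined hardening). Let $H=H_1+H_2$ with $H_1,H_2\ge0$, and consider the yield condition

$$|\operatorname{dev}\sigma-H_1p|\le\sigma_y+H_2\int_0^t|\dot p|\,dt'$$

with its associative flow law. In our solutions $p$ is a non-negative, non-decreasing multiple of $M$, so the integral equals $|p|$. The identity $\operatorname{dev}\sigma-H_1p=\xi+H_2|p|M$ shows that the yield condition holds everywhere. Wherever $\xi=\sigma_yM$, it holds with equality and the flow direction is $M$. The same observation applies to the Euler increments. Hence Theorem 3.3(i), (ii) and Theorem 3.4 also hold for linear isotropic and combined hardening.

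**Outlook.** Our forces oscillate infinitely often near $t=1$, and we do not know whether uniqueness holds for loads that are analytic or proportional in time. The construction also does not cover junctions between clamped and free parts of the boundary, where the linear elastic stress may be unbounded, or the two-dimensional model. Since viscoplastic contact problems are uniquely solvable [7], it is natural to ask whether vanishing viscosity selects a single solution of the rate-independent problem.

## APPENDIX A. PROOF OF THEOREM 3.1

*Proof.* Define $D\in\mathcal L(Y,Y^*)$ by

$$\langle Dy,y'\rangle:=(\sigma,\varepsilon(u'))-(\xi,p').$$

This is the symmetric, coercive form of the quadratic part of (2.3). For a state satisfying (2.1), define the contact force $\lambda\in X^*$ by

$$\langle\lambda,v\rangle:=\langle l,v\rangle-(\sigma,\varepsilon(v)).$$

It lies in the normal cone to $\mathcal U$ at $u$. Thus $\lambda$ vanishes on $H_0^1(\Omega)^3$, and $\langle\delta\lambda,\delta u\rangle\ge0$ for the difference of any two such states. Below, $\delta$ denotes differences.

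**Step 1: the interpolants are equi-Lipschitz.** For consecutive iterates, the discrete flow law and $\xi_{i-1}\in K$ give $(\delta\xi,\delta p)\ge0$. Therefore

$$\langle D\delta y,\delta y\rangle=\langle\delta l-\delta\lambda,\delta u\rangle-(\delta\xi,\delta p)\le\langle\delta l,\delta u\rangle .$$

Hence the piecewise linear interpolants of $y$, $\xi$ and $\lambda$ are uniformly bounded and equi-Lipschitz.

**Step 2: the contact forces are compact.** Consider a bounded sequence of stable states whose loads converge in $X^*$. We claim that their contact forces $\lambda_m$ have a convergent subsequence.

Put $\gamma:=2\mu/(2\mu+H)<1$ and $\mathbb C_He:=\mathbb Ce-2\mu\gamma\operatorname{dev}e$. This tensor is isotropic and positive definite. Eliminating $p$ gives

$$\sigma=\mathbb C_H\varepsilon(u)+\gamma\xi .$$

Let $w_m\in X$ solve $(\mathbb C_H\varepsilon(w_m),\varepsilon(v))=\langle\lambda_m,v\rangle$ for all $v\in X$. The fields $w_m$ are bounded in $X$ and satisfy a homogeneous Lamé system in $\Omega$. By interior estimates, a subsequence of $\varepsilon(w_m)$ converges locally uniformly. Being bounded in $L^2(\Omega)$, it also converges in $L^1(\Omega)$. For two members of this subsequence,

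$$
\begin{aligned}
(\mathbb C_H\varepsilon(\delta w),\varepsilon(\delta w))&=\langle\delta\lambda,\delta w\rangle\\
&=\langle\delta l,\delta w\rangle-\langle\delta\lambda,\delta u\rangle-\gamma(\delta\xi,\varepsilon(\delta w))\\
&\le\|\delta l\|_{X^*}\|\delta w\|_X+2\sigma_y\|\varepsilon(\delta w)\|_{L^1}.
\end{aligned}
$$

Thus $(w_m)$ is a Cauchy sequence in $X$, and $(\lambda_m)$ converges in $X^*$.

**Step 3: the interpolants converge.** Every time $t$ is a limit of nodes, and all iterates are stable. By Steps 1 and 2 and the Arzelà–Ascoli theorem, the interpolants of $\lambda$ converge in $C([0,T];X^*)$ along a subsequence.

Compare two members of this subsequence, with maximal steps $\tau$ and $\tau'$, interpolating the loads linearly as well. Let $\bar\xi$ be the piecewise constant interpolant that takes the value $\xi_i$ on $(t_{i-1},t_i]$. The discrete flow law gives $(\delta\bar\xi,\delta\dot p)\ge0$, and Step 1 gives $\|\bar\xi-\xi\|_{L^2}\le C\tau$. Hence

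$$\frac12\frac d{dt}\langle D\delta y,\delta y\rangle=\langle\delta l-\delta\lambda,\delta\dot u\rangle-(\delta\xi,\delta\dot p)\le C\big(\|\delta l-\delta\lambda\|_{X^*}+\tau+\tau'\big).$$

Since the initial values converge, the interpolants converge in $C([0,T];Y)$ to a Lipschitz map $y$.

**Step 4: the limit is a solution.** Condition (2.1) and the inclusion $\xi\in K$ hold at the nodes and are preserved under strong convergence. For every measurable $\eta:[0,T]\to K$ we have

$$\int_0^T(\dot p_m,\eta-\bar\xi_m)\,dt\le0 .$$

Here $\dot p_m$ converges weakly and $\bar\xi_m$ converges strongly in $L^2(0,T;Q_0)$. The inequality therefore passes to the limit, and localization in time gives (2.2). □
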